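# A path-following algorithm with polynomial iteration complexity for monotone polynomial complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complementarity problems defined by a polynomial map of degree at most $d$ that is monotone on the nonnegative orthant of $\mathbb R^n$. Assuming only that some solution has norm at most a given $R\ge1$, we reach accuracy $\varepsilon$ in $O(d^2\sqrt n\,\log(2n)\log(2dn\Lambda R/\varepsilon))$ Newton steps. Here $\Lambda\ge1$ bounds the map and its Jacobian at nonnegative points of norm at most $5R$. No scaled Lipschitz condition, conic representation or strict feasibility is needed. The method smooths the map as well as the complementarity condition, using a Gaussian whose covariance is one of the unknowns. Each step solves an explicit linear system of order $n(n+3)/2$, in a number of arithmetic operations polynomial in the dense size of the map. The result extends to variational inequalities on polyhedra, given a centered starting point.

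**Key words.** nonlinear complementarity – monotone polynomial map – polynomial complexity – path following – Gaussian smoothing

## 1. Introduction

The subject of this paper is the *monotone polynomial complementarity problem*:

**PCP:** Find $x^*\in\mathbb R^n$ such that
$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*)^TF(x^*)=0, \tag{1}$$
where the components of $F$ are polynomials of degree at most $d\ge1$, and $(F(z)-F(z'))^T(z-z')\ge0$ for all $z,z'\ge0$.

Given a bound on the norm of a solution, we construct a path following algorithm whose error bound halves every $O(d^2\sqrt n\log 2n)$ Newton steps, whatever the coefficients of $F$. For fixed degree this is, up to one logarithm, the classical rate for linear problems. The Newton systems are larger than usual, of order $n(n+3)/2$, but they are available in closed form.

For affine $F$, Xu and Burke [19] obtained the first polynomial bound for a method built on the Chen–Harker–Kanzow smoothing functions, such as
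$$\upsilon_\mu(a,b)=\frac{a+b}2-\sqrt{\frac{(a-b)^2}4+\mu}.$$
With $L$ the input length, their method takes $O(\sqrt nL)$ iterations from a feasible centered point and $O(nL)$ from the standard infeasible one. They name nonlinear problems as a principal reason for the interest in smoothing. Later bounds for non-interior methods depend on condition numbers [3] or concern linear programs over symmetric cones [6].

For nonlinear $F$, the known polynomial bounds for explicit path following methods need more than monotonicity. The usual hypothesis is a version of the *scaled Lipschitz condition* [1,17,21],
$$\|X(F(x+h)-F(x)-F'(x)h)\|_1\le c\,h^TF'(x)h\qquad(x>0,\ \|X^{-1}h\|_\infty\le\tfrac12), \tag{2}$$
where $X=\operatorname{diag}(x)$. Related conditions appear in [7] and [15, Chapter 7]. The constant $c$ enters the iteration bound. It is infinite already for $F(x)=(x-1)^3$, because the right side of (2) vanishes at $x=1$. One can also reduce the problem to conic programming if a conic representation of $F$ is supplied [11].

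Without such hypotheses one can use cutting plane methods [9,13], whose bounds are at best of order $n\log(1/\varepsilon)$ iterations. Higher order proximal methods [10] have bounds that are powers of $1/\varepsilon$. When $F$ is a gradient, the universal barrier [15] gives a $\sqrt n$ rate but requires volume computations. The recent polynomial time algorithm for convex polynomial programming [18] rests on the ellipsoid method. Linearly convergent second order methods for unconstrained convex quartics appear in [14]. We know of no earlier explicit path following method with a polynomial iteration bound for all monotone polynomial maps, or even for all gradients of convex polynomials.

Our approach is to replace $F(x)$ by the average of $F(x+W\xi)$ over a standard Gaussian vector $\xi$. The matrix $W$ is tied to the averaged Jacobian, so that the Gaussian is wide in the directions where $F$ is only weakly monotone. The Gaussian average of a nonnegative polynomial controls its own derivatives, with constants that depend only on the degree. This fact replaces (2).

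Several ingredients are borrowed. For $F=\nabla f$ and without the barrier, our path equations are the stationarity conditions of Gaussian variational inference [16], whose convexity is studied in [4]. Regularized central paths appear in [20], and Lee and Sidford [12] also carry an auxiliary scaling along a path. The local analysis is modeled on that of self-concordant monotone operators [15].

It costs nothing to work on a polyhedron
$$P=\{x\in\mathbb R^n:\ s_i(x):=a_i^Tx-b_i\ge0,\ i=1,\dots,m\},\qquad m\ge1,$$
and to seek $x^*\in P$ with
$$F(x^*)^T(z-x^*)\ge0\quad\text{for all }z\in P. \tag{3}$$
PCP is the case $P=\mathbb R^n_+$. We assume throughout:

**(A1)** $F$ is a polynomial map of degree at most $d$, monotone on $P$, and $s(x)>0$ for some $x$.

**(A2)** A number $R\ge1$ is given such that (3) has a solution with $\|x^*\|\le R$.

We let $\Lambda\ge1$ bound $\|F\|$ and $\|F'\|$ on $\{z\in P:\|z\|\le5R\}$. The algorithm does not use $\Lambda$.

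Section 2 defines the Newton directions and proves the estimates they satisfy. Section 3 contains the algorithm, its iteration bound and the cost of an iteration. Section 4 discusses the scope of the result.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm tr}$ for the sum of the singular values. Recall that $\|HK\|_{\rm tr}\le\|H\|_F\|K\|_F$. We put $\langle H,K\rangle=\operatorname{tr}H^TK$ and $\langle(h,H),(k,K)\rangle=h^Tk+\langle H,K\rangle$. The matrix $S(z)=\frac12(F'(z)+F'(z)^T)$ is positive semidefinite on $P$ by (A1). The letter $C$ denotes a positive absolute constant that may change from one occurrence to the next.

## 2. The smoothed Newton directions

Put $N=n+m$ and
$$\rho=N/R^2,\qquad \beta=64(d+\ln N),\qquad \lambda=d\sqrt{1+\ln n},\qquad \kappa=\sqrt d\,\lambda,$$
and define
$$\phi(x)=\beta\Big(\frac\rho2\|x\|^2-\sum_{i=1}^m\ln s_i(x)\Big),\qquad B=\nabla^2\phi(x),\qquad \|h\|_B=(h^TBh)^{1/2}.$$

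A *state* is a pair $w=(x,W)$ with $s(x)>0$ and $W\in\mathbb R^{n\times n}$ nonsingular. It determines the random vector $Z=x+W\xi$. A bar denotes averaging at $Z$, so that $\bar F=\mathrm E F(Z)$ and $\bar S=\mathrm E S(Z)$. For $t\ge0$ let $Q=t\bar S+B$. The path to be followed, as $t\to\infty$, is given by
$$t\bar F+\nabla\phi(x)=0,\qquad W^TQW=I. \tag{4}$$
For PCP, the first equation says that $\upsilon_\mu(x_i,y_i)=0$ for all $i$, where $\mu=\beta/t$ and $y=\bar F+\mu\rho x$. If $F$ is affine, then $\bar F=F(x)$ and this equation does not involve $W$.

A *direction* is a pair $u=(h,H)$ with $h\in\mathbb R^n$ and $H$ symmetric. It leads from $w$ to
$$w_+=(x_+,W_+)=(x+Wh,\ W(I+H)). \tag{5}$$
With the subscript $+$ marking evaluation at $w_+$, let
$$\mathcal R(u)=\big(W^T(t\bar F_++\nabla\phi(x_+)),\ W_+^TQ_+W_+-I\big),\qquad r=\mathcal R(0),\qquad \mathcal A=\mathcal R'(0).$$
The Newton equations for (4) are $\mathcal Au=-r$. We study them at states that are *admissible for $t$*, meaning that
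$$W^TBW\preceq2I,\qquad \tfrac12I\preceq W^TQW\preceq\tfrac32I. \tag{6}$$

Three classical facts will be used.

- *Hypercontractivity* [8, Chapter 5]. If $p(\xi)$ is a polynomial of degree at most $D$ and $q\ge2$, then $\|p\|_{L^q}\le(q-1)^{D/2}\|p\|_{L^2}$.
- *Markov's inequality* [2, Chapter 5]. If $g$ is a univariate polynomial of degree at most $d$, then $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$.
- *Gaussian integration by parts.* For polynomials $p$, $\mathrm E[\xi_jp]=\mathrm E[\partial p/\partial\xi_j]$. In particular, for every matrix $M$,
$$\mathrm E[F(Z)^TM\xi]=\langle M,\overline{F'}\,W\rangle. \tag{7}$$

The Gaussian puts some mass outside $P$, where $F$ need not be monotone. The first lemma shows that this does no harm.

**Lemma 1.** *Let $W^TBW\preceq2I$, and let $\Omega$ be the event that $Z\in P$ and $\|Z-x\|\le R$. Let $p(\xi)$ be a polynomial of degree at most $d+1$ that is nonnegative on $\Omega$. Then $\mathrm Ep\ge0$, and for every vector $h$ and square matrix $H$,*
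$$\big|\mathrm E[(h+H\xi)^T\nabla p]\big|\le C(\sqrt d\,\|h\|+d\|H\|_F)\,\mathrm Ep, \tag{8}$$
$$\mathrm E[(h^T\xi)^2p]\le Cd\,\|h\|^2\,\mathrm Ep. \tag{9}$$

*Proof.* Put $D=d+1$. The hypothesis gives $\|W^Ta_i\|^2\le2s_i(x)^2/\beta$, so $\Pr(s_i(Z)<0)\le e^{-\beta/4}$. It also gives $\|W\|^2\le2R^2/(\beta N)$, so $\|Z-x\|\le R$ unless some $\xi_j^2$ exceeds $\beta/2$. Hence
$$\Pr(\Omega^c)\le2Ne^{-\beta/4}\le 9^{-D}/16.$$

Hypercontractivity and the inequality $\|p\|_{L^2}^3\le\|p\|_{L^1}\|p\|_{L^4}^2$ yield $\|p\|_{L^2}\le3^D\|p\|_{L^1}$. By Cauchy–Schwarz, the negative part of $p$ therefore has expectation at most $\frac14\|p\|_{L^1}$. Thus $\mathrm Ep\ge\frac12\|p\|_{L^1}$. For any polynomial $Y(\xi)$, Hölder's inequality now gives
$$\mathrm E|Yp|\le\|Y\|_{L^{2D}}\|p\|_{L^2}^{1/D}\|p\|_{L^1}^{1-1/D}\le6\|Y\|_{L^{2D}}\,\mathrm Ep.$$

Integration by parts turns the expectation in (8) into $\mathrm E[(h^T\xi+\xi^TH\xi-\operatorname{tr}H)p]$. By hypercontractivity, the $L^{2D}$ norms of $h^T\xi$, $\xi^TH\xi-\operatorname{tr}H$ and $(h^T\xi)^2$ are at most $C\sqrt d\|h\|$, $Cd\|H\|_F$ and $Cd\|h\|^2$, respectively. Both bounds follow. □

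Lemma 1 applies to $c^TS(Z)c$ for every vector $c$. So at an admissible state $\bar S\succeq0$, and $tW^T\bar SW$ and $W^TBW$ both lie between $0$ and $\frac32I$.

Next we introduce the local norm. A *field* is an affine function of $\xi$ with values in $\mathbb R^n$. At the state $w$ it can be written uniquely as $V=W(k+K\xi)$, where $K$ need not be symmetric. Define
$$\mathcal E(V)=t\,\mathrm E[V^TS(Z)V],\qquad \|V\|_w^2=\mathcal E(V)+\|Wk\|_B^2+\lambda^{-2}\|k\|^2+\|K\|_F^2. \tag{10}$$
At an admissible state $\mathcal E$ is positive semidefinite by Lemma 1, so $\|\cdot\|_w$ is an inner product norm. It is nondecreasing in $t$.

A direction $v=(k,K)$ is given the norm of its field $W(k+K\xi)$. The dual norm on directions is written $\|\cdot\|_w^*$. Proximity to the path is measured by
$$\delta=\delta(w,t)=\|r\|_w^*=\max_{v\ne0}\ \langle r,v\rangle/\|v\|_w .$$

Replacing $F$ by $W^TF(x+W\,\cdot)$, and composing $s$ and $\phi$ with the same affine map, turns $w$ into $(0,I)$. This preserves (6), (10), $r$, $\mathcal A$ and the event $Z\in P$. *In the proofs of Lemmas 2–5 we therefore assume that $w=(0,I)$.*

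We also record the derivatives of $B$ along a vector $h$. Let $\tilde A$ have rows $\sqrt\beta\,a_i^T/s_i(x)$, and let $\eta_i=a_i^Th/s_i(x)$. Then
$$\dot B=-2\tilde A^T\operatorname{diag}(\eta)\tilde A,\qquad \ddot B=6\tilde A^T\operatorname{diag}(\eta)^2\tilde A.$$
Since $\tilde A^T\tilde A\preceq B$ and $\|\eta\|\le\|h\|_B/8$, we have, in any affine coordinates,
$$|k^T\dot Bk'|\le\tfrac14\|h\|_B\|k\|_B\|k'\|_B,\qquad \|\dot B\|_F\le\tfrac14\|B\|\,\|h\|_B,\qquad \|\ddot B\|_F\le\|B\|\,\|h\|_B^2. \tag{11}$$

**Lemma 2.** *At an admissible state,*
$$\|WK\xi\|_w\le C\sqrt d\,\|K\|_{\rm tr}\quad\text{for every }K, \tag{12}$$
$$\|WK\xi\|_w\le C\lambda\|K\|_F\quad\text{for every symmetric }K. \tag{13}$$

*Remark 1.* Deducing a Frobenius norm bound from (12) would lose a factor $\sqrt n$. The proof of (13) avoids this loss by using monotonicity along whole segments that run inward from $Z$, through regions where the Gaussian may have very little mass.

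*Proof.* It suffices to bound $\mathcal E(K\xi)$. For unit vectors $b,c$, inequality (9) gives $\mathcal E(bc^T\xi)\le Cd\,t\,b^T\bar Sb\le Cd$. The singular value decomposition and the triangle inequality for $\sqrt{\mathcal E}$ give (12).

Now let $\Pi$ be an orthogonal projection of rank $j$. Put $M_\theta=I-(1-\theta)\Pi$ and
$$g(\theta)=t\,\mathrm E[(\Pi\xi)^TS(M_\theta\xi)\,\Pi\xi].$$
This is a polynomial of degree less than $d$. For $0<\theta\le1$ we have $M_\theta BM_\theta\preceq2I$, so Lemma 1 at the state $(0,M_\theta)$ gives $g(\theta)\ge0$. The vectors $\Pi\xi$ and $\xi-\Pi\xi$ are independent, so (7) gives
$$\int_0^1g(\theta)\,d\theta=t\,\mathrm E\big[(\Pi\xi)^T(F(\xi)-F(\xi-\Pi\xi))\big]=t\langle\Pi,\bar S\rangle\le\tfrac32j.$$
By Markov's inequality, $g$ is at least half its maximum on a subinterval of $[0,1]$ of length $1/(4d^2)$. Hence $\mathcal E(\Pi\xi)=g(1)\le12d^2j$.

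Let $K\succeq0$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, and put $\sigma_{n+1}=0$. Then $K=\sum_j(\sigma_j-\sigma_{j+1})\Pi_j$ with orthogonal projections $\Pi_j$ of rank $j$. Therefore
$$\sqrt{\mathcal E(K\xi)}\le Cd\sum_j(\sigma_j-\sigma_{j+1})\sqrt j\le Cd\sum_j\frac{\sigma_j}{\sqrt j}\le C\lambda\|K\|_F .$$
Splitting a symmetric $K$ into its positive and negative parts gives (13). □

The next lemma is the self-concordance property of the smoothed map. For a field $U$ and small $\theta$, let $w_\theta$ be the state whose random vector is $Z_\theta=Z+\theta U$.

**Lemma 3.** *At an admissible state, all fields $U,U',V$ satisfy*
$$\big|t\,\mathrm E\big[V^TF''(Z)[U,U']\big]\big|\le C\kappa\|U\|_w\|U'\|_w\|V\|_w, \tag{14}$$
$$\Big|\tfrac{d}{d\theta}\|V\|_{w_\theta}^2\Big|\le C\kappa\|U\|_w\|V\|_w^2\quad\text{at }\theta=0. \tag{15}$$

*Proof.* Write $U=h+H\xi$ and $V=k+K\xi$. Let $S'[U]$ be the derivative of $S$ at $Z$ along $U$, and put $\mathcal T(U;V,V')=t\,\mathrm E[V^TS'[U]V']$. For $p=tV^TS(\xi)V$ we have
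$$U^T\nabla p=tV^TS'[U]V+2t(KU)^TS(\xi)V.$$
By (8) and the Cauchy–Schwarz inequality for $\mathcal E$,
$$|\mathcal T(U;V,V)|\le C(\sqrt d\|h\|+d\|H\|_F)\,\mathcal E(V)+2\sqrt{\mathcal E(KU)\,\mathcal E(V)}.$$
By (6) and (12), $\sqrt{\mathcal E(KU)}\le C\|K\|_F(\|h\|+\sqrt d\|H\|_F)$. Since $\|h\|\le\lambda\|U\|_w$, we obtain $|\mathcal T(U;V,V)|\le C\kappa\|U\|_w\|V\|_w^2$. Polarization gives
$$|\mathcal T(U;V,V')|\le C\kappa\|U\|_w\|V\|_w\|V'\|_w.$$
Now (14) follows from the identity, familiar from Korn's inequality,
$$V^TF''[U,U']=V^TS'[U]U'+V^TS'[U']U-U^TS'[V]U'.$$

For (15), differentiate the four terms in (10). The first has derivative $\mathcal T(U;V,V)$, and the second is covered by (11). The coordinates of $V$ at $w_\theta$ are $(I+\theta H)^{-1}k$ and $(I+\theta H)^{-1}K$, so the last two terms contribute at most $2\|H\|\,\|V\|_w^2$. □

**Lemma 4.** *At an admissible state,*
$$\|W^TQW-I\|\le C\sqrt d\,\delta, \tag{16}$$
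$$\|u\|_w^2\le C\langle\mathcal Au,u\rangle\quad\text{for every direction }u. \tag{17}$$
*In particular, the Newton equations have a unique solution.*

*Proof.* For (16), pair $r$ with $(0,\pm cc^T)$, where $\|c\|=1$, and use (12).

Let $u=(h,H)$ and $v=(k,K)$ be directions, with fields $U$ and $V$. Put $W_\theta=I+\theta H$ and $V_\theta=V+\theta HK\xi$. Since $K$ is symmetric, (7) gives
$$\psi(\theta):=\langle\mathcal R(\theta u),v\rangle=t\,\mathrm E[F(Z_\theta)^TV_\theta]+k^T\nabla\phi(\theta h)+\langle K,W_\theta B_\theta W_\theta-I\rangle. \tag{18}$$
Differentiating at $0$, we find
$$\langle\mathcal Au,v\rangle=t\,\mathrm E[V^TF'(Z)U]+t\langle HK,\overline{F'}\rangle+k^TBh+\langle K,HB+BH+\dot B\rangle. \tag{19}$$
Take $v=u$. We have $t\bar S+2B\succeq\frac12I$ by (6), and $\|\dot B\|_F\le\frac12\|h\|_B$ by (11). Hence
$$\begin{aligned}\langle\mathcal Au,u\rangle&\ge\mathcal E(U)+\|h\|_B^2+\tfrac12\|H\|_F^2-\tfrac12\|H\|_F\|h\|_B\\&\ge\tfrac14\big(\mathcal E(U)+\|h\|_B^2+\|H\|_F^2\big).\end{aligned}$$
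The remaining term $\lambda^{-2}\|h\|^2$ of (10) is controlled by (13), because
$$\tfrac12\|h\|^2\le h^TQh=\mathcal E(U-H\xi)+\|h\|_B^2\le2\mathcal E(U)+C\lambda^2\|H\|_F^2+\|h\|_B^2.$$
This proves (17). □

In the next two lemmas, $\alpha_0>0$ is a sufficiently small absolute constant. The constants $C$ do not depend on it.

**Lemma 5.** *Let $w$ be admissible for $t$, with $\kappa\delta\le\alpha_0$. Let the direction $u$ satisfy $\|\mathcal Au+r\|_w^*\le\tau\delta$, where $0\le\tau\le1$. Then $w_+$ is admissible for $t$, and*
$$\delta(w_+,t)\le C(\tau+\kappa\delta)\,\delta.$$

*Proof.* We keep the notation of (18). By (17), $\|u\|_w\le C\delta$. So $\|H\|\le\frac12$ and $\|\eta\|\le\frac12$, and $w_\theta$ is a state for $0\le\theta\le1$.

We first show that these states are admissible. Let $[0,\theta^*]$ be the largest initial subinterval of $[0,1]$ on which they are. On this interval we may apply (15) at each $w_\theta$. Integrating it with $V=U$ gives $\|U\|_{w_\theta}\le2\|u\|_w$. Integrating it again for an arbitrary field $Y$ gives
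$$e^{-C\kappa\delta}\|Y\|_w\le\|Y\|_{w_\theta}\le e^{C\kappa\delta}\|Y\|_w. \tag{20}$$
A constant field $c$ has $\|c\|_{w_\theta}^2=c^TQ_\theta c+\lambda^{-2}\|W_\theta^{-1}c\|^2$, so (20) implies $\|Q_\theta-Q\|\le C\kappa\delta$. With (16), this gives
$$\|Q_\theta\|\le2,\qquad \|W_\theta Q_\theta W_\theta-I\|\le\tfrac14.$$
Since $\bar S_\theta\succeq0$, also $W_\theta B_\theta W_\theta\preceq\frac54I$. Thus (6) holds strictly at $\theta^*$, and so $\theta^*=1$.

Next we bound the second derivative of (18):
$$\begin{aligned}\psi''(\theta)={}&t\,\mathrm E\big[V_\theta^TF''(Z_\theta)[U,U]\big]+2t\,\mathrm E[(HK\xi)^TF'(Z_\theta)U]\\&+k^T\dot B_\theta h+\langle K,(W_\theta B_\theta W_\theta)''\rangle.\end{aligned}$$
By (12),
$$\|V_\theta-V\|_w\le C\sqrt d\,\|H\|_F\|K\|_F\le\tfrac12\|v\|_w. \tag{21}$$
So the first term is at most $C\kappa\|u\|_w^2\|v\|_w$ in absolute value, by (14) and (20). The last two terms are at most $C\|u\|_w^2\|v\|_w$, by (11), (20) and $\|B_\theta\|\le2$.

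For the second term, take a singular value decomposition $HK=\sum_j\sigma_jb_jc_j^T$ and integrate by parts:
$$\mathrm E[(HK\xi)^TF'(Z_\theta)U]=\sum_j\sigma_j\,\mathrm E\big[b_j^TF''(Z_\theta)[W_\theta c_j,U]\big]+\big\langle K,H\,\mathrm E[F'(Z_\theta)]\,H\big\rangle.$$
The constant fields $b_j$ and $W_\theta c_j$ have local norm at most $C$, and $\sum_j\sigma_j\le\|u\|_w\|v\|_w$. By (14), $t$ times the sum is at most $C\kappa\|u\|_w^2\|v\|_w$ in absolute value. Because $H$ and $K$ are symmetric, the skew part of $F'$ drops out of the last inner product, which equals $\langle K,H\bar S_\theta H\rangle$. Here $\|t\bar S_\theta\|\le2$.

Altogether $|\psi''|\le C\kappa\delta^2\|v\|_w$. Since $\psi(0)+\psi'(0)=\langle r+\mathcal Au,v\rangle$, Taylor's formula gives
$$|\psi(1)|\le(\tau\delta+C\kappa\delta^2)\|v\|_w.$$
Finally, $\psi(1)$ is the pairing of the residual at $w_+$ with the direction $(W_1^{-1}k,K)$, whose field at $w_+$ is $V_1$. Every direction at $w_+$ arises in this way, and $\|v\|_w\le4\|V_1\|_{w_+}$ by (20) and (21). □

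The last lemma relates states near the path to the original, unsmoothed problem.

**Lemma 6.** *Let $w$ be admissible for $t\ge0$, with $\kappa\delta\le\alpha_0$. Then, for every $z\in P$,*
$$tF(z)^T(x-z)+\frac{\beta\rho}4\|x-z\|^2\le\frac\beta2\big(3N+\rho\|z\|^2\big). \tag{22}$$
*Moreover, $\|x\|\le4R$.*

*Proof.* Put $a=x-z$, $\ell=\|W^{-1}a\|$ and $\sigma_i=s_i(z)/s_i(x)\ge0$. The polynomials
$$p(y)=t(F(y)-F(z))^T(y-z),\qquad q(y)=t\operatorname{tr}(W^TS(y)W)$$
are nonnegative on $P$. Thus $\bar p\ge0$ and $0\le\bar q\le\frac32n$. Write $\partial_a$ for the derivative along $a$. Since $Z-z=a+W\xi$, integration by parts gives
$$\bar p=t(\bar F-F(z))^Ta+\bar q,\qquad \overline{\partial_ap}=\bar p-\bar q+t\,a^T\bar Sa+\overline{\partial_aq}. \tag{23}$$
Let
$$\Theta=\bar p+\beta\Big(N+\sum_i\sigma_i+\frac\rho2\|a\|^2\Big),$$
so that $\Theta\ge1$ and $\Theta\ge\bar p+\bar q$. Apply (8) to $p(Z)$ and $q(Z)$, with $h=W^{-1}a$ and $H=0$. The second identity in (23) then gives $t\,a^T\bar Sa\le C\sqrt d\,\ell\Theta+\Theta$. Also
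$$a^TBa=\beta\Big(\sum_i(1-\sigma_i)^2+\rho\|a\|^2\Big)\le3\Theta^2.$$
Since $\frac12\ell^2\le a^TQa$, it follows that $\ell\le C\sqrt d\,\Theta$. Pairing $r$ with the direction $(W^{-1}a,0)$, whose norm is at most $2\ell$, we get
$$(t\bar F+\nabla\phi(x))^Ta\le2\delta\ell\le\Theta/2.$$
On the other hand, the first identity in (23) and the inequality $x^Ta\ge\frac12\|a\|^2-\frac12\|z\|^2$ give
$$\begin{aligned}(t\bar F+\nabla\phi(x))^Ta&=tF(z)^Ta+\bar p-\bar q+\beta\Big(\rho\,x^Ta-m+\sum_i\sigma_i\Big)\\&\ge tF(z)^Ta+\Theta-\beta\Big(2N+\frac\rho2\|z\|^2\Big).\end{aligned}$$
Combining the two estimates with $\Theta\ge\beta(N+\frac\rho2\|a\|^2)$ proves (22).

For $z=x^*$ the first term of (22) is nonnegative. Hence $\|x-x^*\|^2\le8R^2$, and $\|x\|\le4R$. □

## 3. The algorithm

The method takes one full Newton step for each value of $t$. It uses a small absolute constant $\alpha>0$, which is fixed in the proof of Theorem 1.

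**Algorithm 1.** Choose a state $w^0=(x^0,W^0)$ at which
$$W^TBW=I,\qquad \nabla\phi^TB^{-1}\nabla\phi\le\Big(\frac{\alpha}{2\kappa}\Big)^2. \tag{24}$$
With the averages taken at $w^0$, set
$$t_0=\frac{\alpha}{2\kappa\,(1+\|W^T\bar F\|+\|W^T\bar SW\|_F)},\qquad \gamma=\frac{\alpha}{5\kappa\sqrt{\beta N}}.$$
For $j=0,1,\dots$:

1. Put $t_{j+1}=(1+\gamma)t_j$.
2. Form $r$ and $\mathcal A$ at $(w^j,t_{j+1})$ and solve $\mathcal Au=-r$. Any direction $u$ with
$$\|\mathcal Au+r\|_{w^j}^*\le\alpha\|r\|_{w^j}^* \tag{25}$$
may be used instead of the exact solution.
3. Obtain $w^{j+1}$ from $w^j$ and $u$ by (5).

*Remark 2.* Condition (24) does not involve $F$. For PCP it holds with $x_i^0=\rho^{-1/2}$ and $W^0=(2\beta\rho)^{-1/2}I$. If some variables are free, they start at $0$. For a box or a product of simplices, in coordinates with origin at the analytic center, one can take $x^0=0$. For other polyhedra, finding $x^0$ is a standard centering problem, whose cost we do not count.

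The first theorem says that the iterates stay near the path.

**Theorem 1.** *Assume (A1) and (A2). If the absolute constant $\alpha$ is small enough, then Algorithm 1 is well defined. For every $j$, the state $w^j$ is admissible for $t_j$, and $\kappa\,\delta(w^j,t_j)\le\alpha$.*

*Proof.* At $w^0$ we have $\bar S\succeq0$ by Lemma 1, so $I\preceq W^TQW\preceq(1+\alpha)I$ for $t=t_0$. Since $W^TBW=I$, every direction satisfies $\|v\|_w^2\ge\|k\|^2+\|K\|_F^2$. Therefore
$$\delta(w^0,t_0)\le\|W^T\nabla\phi\|+t_0\big(\|W^T\bar F\|+\|W^T\bar SW\|_F\big)\le\alpha/\kappa.$$

Suppose the assertion holds for $(w,t)=(w^j,t_j)$, and let $t'=(1+\gamma)t$. Require $3\alpha\le\alpha_0$. By (16), $\|W^TQW-I\|\le C\alpha$, so for small $\alpha$ the state $w$ is also admissible for $t'$. The two residuals are related by
$$r(w,t')=(1+\gamma)\,r(w,t)-\gamma\,\big(W^T\nabla\phi(x),\ W^TBW-I\big). \tag{26}$$
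Lemma 6 gives $\rho\|x\|^2\le16N$. By Cauchy–Schwarz, every vector $c$ satisfies
$$|\nabla\phi(x)^Tc|\le\sqrt{\beta(\rho\|x\|^2+m)}\;\|c\|_B\le\sqrt{17\beta N}\,\|c\|_B.$$
Also $\|W^TBW-I\|_F\le\sqrt n$. So the last pair in (26) has dual norm at most $5\sqrt{\beta N}$. The dual norm does not increase with $t$, and hence
$$\kappa\,\delta(w,t')\le(1+\gamma)\alpha+\alpha\le3\alpha.$$
By Lemma 4 the Newton equations are solvable. By Lemma 5 with $\tau=\alpha$, the state $w^{j+1}$ is admissible for $t'$, and $\kappa\,\delta(w^{j+1},t')\le C\alpha^2$. For small $\alpha$ this is at most $\alpha$. □

We measure accuracy by the dual gap and the natural residual,
$$\operatorname{gap}(x)=\max_{z\in P,\ \|z\|\le5R}F(z)^T(x-z),\qquad \operatorname{res}(x)=x-\operatorname{proj}_P(x-F(x)).$$
For PCP, $\operatorname{res}(x)=\min\{x,F(x)\}$, whose components are $\upsilon_0(x_i,F_i(x))$.

**Theorem 2.** *Assume (A1) and (A2), and start Algorithm 1 at a state satisfying (24). Then $x^j\in P$, $\|x^j\|\le4R$, and*
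$$\frac{\|\operatorname{res}(x^j)\|^2}{4\Lambda}\le\operatorname{gap}(x^j)\le\frac{14\beta N}{t_j},\qquad t_j\ge\frac{\alpha(1+\gamma)^j}{4\kappa\Lambda R^2}. \tag{27}$$
*Consequently, for $0<\varepsilon<1$, both $\operatorname{gap}(x^j)\le\varepsilon$ and $\|\operatorname{res}(x^j)\|\le\varepsilon$ hold after*
$$O\Big(d^2\sqrt N\,\log N\,\log\frac{dN\Lambda R}{\varepsilon}\Big)$$
*iterations, with an absolute implied constant. For PCP, $N=2n$ and the starting state is explicit.*

*Proof.* By Theorem 1, Lemma 6 applies to every iterate. It gives $\|x^j\|\le4R$, and (22) with $\|z\|\le5R$ gives the upper bound on the gap.

Write $x=x^j$ and $y=\operatorname{res}(x)$. The elementary properties of the projection give $\|y\|\le\|F(x)\|\le\Lambda$ and $F(x)^Ty\ge\|y\|^2$. The point $z=x-y/(2\Lambda)$ lies in $P$ and has norm at most $5R$. Thus $\|F(z)-F(x)\|\le\|y\|/2$, and
$$\operatorname{gap}(x)\ge\frac{F(z)^Ty}{2\Lambda}\ge\frac{\|y\|^2}{4\Lambda}.$$

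It remains to bound $t_0$. Lemma 6 applies to $w^0$, so $\|x^0\|\le4R$, and $\|Z\|\le5R$ on the event $\Omega$. Apply Lemma 1 to $\Lambda-c^TF(Z)$ and $\Lambda-c^TS(Z)c$ for unit vectors $c$. This gives $\|\bar F\|\le\Lambda$ and $\|\bar S\|\le\Lambda$. Since $\|W^0\|^2\le R^2/(\beta N)$, at $w^0$ we have
$$\|W^T\bar F\|+\|W^T\bar SW\|_F\le\Lambda R^2,$$
which completes (27).

Both accuracy requirements hold once $t_j\ge56\Lambda\beta N/\varepsilon^2$. The iteration bound follows, because $1/\gamma=O(d^2\sqrt N\log N)$. □

*Remark 3.* Theorem 2 covers the minimization of a convex polynomial $f$ subject to convex polynomial constraints $g_i\le0$, provided a Karush–Kuhn–Tucker pair of norm at most $R$ exists. One takes $F(x,y)=(\nabla f+\sum_iy_i\nabla g_i,\,-g)$ and $P=\{(x,y):y\ge0\}$. It also covers polynomial convex–concave saddle point problems and monotone polynomial games on products of simplices. In these last two cases, monotonicity is needed only on the feasible set.

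We finish with the cost of an iteration, counted in real arithmetic operations. Let $\omega\ge2$ be such that matrices of order $N$ can be multiplied in $O(N^\omega)$ operations.

**Theorem 3.** *Under the hypotheses of Theorem 2, the following bounds hold for one iteration.*

*(i) It takes a number of operations polynomial in $N$ and $\binom{n+d}{d}$.*

*(ii) If $d$ is fixed and $F$ has $T$ monomials in total, it takes $O(T+N^6)$ operations. It can also be performed in parallel depth $O(\log^2N)$ with polynomially many operations.*

*(iii) If in addition $F$ is a gradient, a step satisfying (25) takes $(T+N^\omega)\log^{O(1)}(2N)$ operations.*

*Proof.* For a polynomial $p$, integration by parts gives
$$\mathrm E[Z_i\,p(Z)]=x_i\,\bar p+\sum_l(WW^T)_{il}\,\overline{\partial_lp}.$$
This recursion computes the averages of all monomials of degree at most $d$. For fixed $d$, each costs $O(1)$ once $WW^T$ is known. The derivative of $\bar p$ along the direction $(h,H)$ is
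$$\overline{\nabla p}^{\,T}Wh+\big\langle\overline{\nabla^2p},\,WHW^T\big\rangle. \tag{28}$$
So $r$ and $\mathcal A$ are determined by the averages of the derivatives of $F$ of order at most three. Given these, each of the $n(n+3)/2$ columns of $\mathcal A$ costs $O(N^4)$, and elimination costs $O(n^6)$. This proves (i) and the first part of (ii).

For fixed $d$, the system can be formed in depth $O(\log^2N)$. A nonsingular real system of order $M$ can be solved in depth $O(\log^2M)$ with polynomially many operations [5]. This completes (ii).

In case (iii), $F'=S$, so (19) and (11) give $|\langle\mathcal Au,v\rangle|\le C\|u\|_w\|v\|_w$. Let $|u|^2=\langle u,u\rangle$. By (6), (10) and (13),
$$\lambda^{-1}|u|\le\|u\|_w\le C\lambda|u|.$$
With (17), there is therefore an absolute constant $C_1$ such that
$$\langle\mathcal Au,u\rangle\ge\frac{|u|^2}{C_1\lambda^2},\qquad |\mathcal Au|\le C_1\lambda^2|u|.$$
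Start from $u=0$ and repeat $u\leftarrow u-(C_1\lambda^2)^{-3}(\mathcal Au+r)$. Each repetition multiplies $|\mathcal Au+r|^2$ by at most $1-(C_1\lambda^2)^{-4}$. By the comparison of norms above, (25) holds after $O(\lambda^8\log2\lambda)$ repetitions. By (28), each product $\mathcal Au$ takes $O(T)$ operations and a bounded number of matrix multiplications of order at most $N$. □

## 4. Concluding remarks

For PCP of fixed degree under (A2), Theorems 2 and 3 can be compared with cutting plane methods. We omit logarithmic factors.

- The parallel depth is of order $\sqrt n$, against the $n$ sequential iterations in the cutting plane bounds.
- For dense maps of degree $d\ge5$, an iteration costs the same order as one evaluation of $F$. The bound on the total work therefore also improves by a factor $\sqrt n$.
- For gradient maps, the total work is $\sqrt n\,(T+n^\omega)$, against $nT+n^3$ in [9]. This is smaller for every $T$, since one may take $\omega<5/2$.

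For sparse maps that are not gradients, we do not claim an improvement in total work.

The bounds count real arithmetic operations, and we have not analyzed rounding. The radius $R$ is an input. For general problems it can be doubly exponential in $n$, as the convex constraints $x_1\ge2$, $x_{i+1}\ge x_i^2$ show. For convex polynomial minimization over a rational polyhedron, a radius of polynomial bit length is provided by [18].

The iteration bound uses the degree of $F$ in only two places, the moment comparison in Lemma 1 and Markov's inequality in Lemma 2. Other classes of monotone maps that satisfy such inequalities may admit the same treatment. We do not know whether the factor $d^2\log N$ can be reduced, or whether systems of order $n$ suffice when $F$ is not a gradient.
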